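# Empirical Likelihood Is an Optimal Tuning-Free Off-Policy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tails of the empirical likelihood estimator of policy improvement in contextual bandits. Importance sampling has one light tail, and its baseline decides which one. We prove that empirical likelihood has both light tails at once, up to a factor of 11 in the moment generating function, at every sample size and without moment or overlap assumptions. It therefore obeys a Bernstein inequality at all confidence levels, with no hyperparameter and no dependence on the largest importance weight. The bound is locally optimal at every nontrivial instance, including its leading constant, among tuning-free estimators based on weights and rewards. The Bernstein inequality survives adaptive logging and adversarial corruption. For weights of finite variance, the worst-case price of not tuning is asymptotically a factor of exactly two.

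## 1 Introduction

Logs from a deployed contextual bandit are routinely used to estimate how much a new policy would improve on the current one. The main hazard is a rare record with a huge importance weight. One such record can ruin the inverse propensity score (IPS) estimate or its self-normalized version (SNIPS). The usual remedy is to clip or smooth the weights. This gives sub-Gaussian error, but the right amount of smoothing depends on the desired confidence level and on the spread of the weights.

Karampatziakis, Langford and Mineiro [8] proposed an estimator with nothing to tune. It applies empirical likelihood (EL) under the constraint that the weights have mean one. They bounded its bias and reported good mean squared error. How heavy are its tails? Can a single estimate be accurate at every confidence level? And what is lost by not tuning? There is reason for pessimism, since for a general mean with unknown variance no single estimator is sub-Gaussian at all levels [4].

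We answer all three questions. Section 4.1 gives the tail bound, section 4.2 extends it to less benign logs, and sections 4.3 and 4.4 give lower bounds. The main points are these.

- Each tail of EL obeys the Chernoff bound of the IPS estimator that is light on that side (Theorem 1). If the weights have variance $\omega$, then for every $t>0$ the error on $N$ records is at most $\sqrt{2\omega t/N}+4t/N$ with probability at least $1-22e^{-t}$.
- A bound of the same form holds on adaptive logs. Altering $k$ records only changes $t$ to $t+3k$ in the error (Theorem 2).
- At no nontrivial joint law of weights and rewards can a reasonable tuning-free estimator locally improve the Chernoff radius by a constant factor (Theorem 3).
- In the worst case over rewards, knowing the confidence level and the entire law of the weights gains asymptotically at most a factor of two (Theorem 4).

## 2 Related Work

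EL with moment constraints is asymptotically efficient [14, 15]. It was used for importance sampling in [17] and for off-policy evaluation in [7, 8]. The large deviation optimality in [9] is asymptotic and concerns tests. The finite sample result of [8] bounds the bias by $10\sqrt{\omega/N}+16w_{\max}/N$. We know of no exponential tail bound for this estimator that is free of $w_{\max}$.

Metelli et al. [12] show that IPS and SNIPS can have polynomial tails. They obtain sub-Gaussian error from the weights $w/(1-\lambda+\lambda w)$, with $\lambda$ chosen from the confidence level. EL uses the same family of weights and lets the likelihood choose $\lambda$. Later proposals include implicit exploration [5], logarithmic smoothing [16] and the log-sum-exponential estimator [2], each with a smoothing parameter. For example, [16] obtains error $2\sqrt{\mathbb E[w^2r^2]\,t/N}$ with probability $1-2e^{-t}$, when the parameter is set from $t$ and $\mathbb E[w^2r^2]$.

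For general means, the sharp sub-Gaussian constant is attained by estimators that take the confidence level as input [3, 11]. Devroye et al. [4] prove that this input cannot be removed when the variance is unknown. They also show how to merge confidence intervals into a level-free estimator, losing constant factors. Off-policy intervals for unbounded weights can be obtained by treating $wr$ and $w(1-r)$ as two nonnegative variables [18]. We use the same one-sided structure.

The idea that a dominating control variate yields exponential bounds for heavy-tailed averages is due to Kontoyiannis and Meyn [10]. Their screened estimator is reported only when the control variate's average is near its mean, whereas EL answers on every sample. Our lower bounds use the classical change of measure of Bahadur [1]. Playing two confidence levels against each other is as in [4].

## 3 Notation and Warm-up

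Contexts and reward vectors are i.i.d., with rewards in $[0,1]$. In round $n\le N$, a logging policy $h_n$ draws an action $a_n$ in context $x_n$ and receives reward $r_n$. The target policy $\pi$ satisfies $\pi\ll h_n$. Write
$$w_n=\frac{\pi(a_n|x_n)}{h_n(a_n|x_n)},\qquad u_n=w_n-1 .$$
Let $\mathbb E_n$ denote expectation given the earlier rounds, and let $V(\cdot)$ denote the value of a policy. Then
$$u_n\ge-1,\qquad \mathbb E_n[u_n]=0,\qquad \mathbb E_n[u_nr_n]=V(\pi)-V(h_n).$$
As in Theorem 1 of [8], our main target is the improvement $R=V(\pi)-\frac1N\sum_nV(h_n)$. A log is *nonadaptive* if the $h_n$ are fixed in advance, so that the pairs $(w_n,r_n)$ are independent.

The weights lie in $[w_{\min},w_{\max}]$, where $0\le w_{\min}<1<w_{\max}\le\infty$. The uninformative choice $w_{\min}=0$, $w_{\max}=\infty$ is always allowed. Put $\beta_-=-1/(w_{\max}-1)\le0$ and $\beta_+=1/(1-w_{\min})\ge1$. Let $\beta^*$ maximize
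$$l(\beta)=\sum_n\log(1+\beta u_n)\qquad\text{over }[\beta_-,\beta_+].$$
The estimators of $R$ and $V(\pi)$ in [8] are
$$\hat R=\frac1N\sum_n\frac{u_n(r_n-\rho)}{1+\beta^*u_n},\qquad \hat V=\rho+\frac1N\sum_n\frac{w_n(r_n-\rho)}{1+\beta^*u_n}.$$
All our results hold for every $\rho\in[0,1]$.

We compare $\hat R$ with the unbiased estimators
$$\hat R^{\rm IPS}_1=\frac1N\sum_nu_n(r_n-1),\qquad \hat R^{\rm IPS}_0=\frac1N\sum_nu_nr_n .$$
The first averages terms that are at most $1$, so it rarely overestimates by much. The second averages terms that are at least $-1$, so it rarely underestimates by much. When the average weight is at most one, $\hat R^{\rm IPS}_0\le\hat R^{\rm IPS}_1$, and any number between them inherits both guarantees. When the average weight exceeds one, the order reverses and no such number exists. This is the case in which the likelihood has work to do.

### 3.1 Pedagogical Example

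Let $N\ge2$. With probability $N^{-2}$ let $(u,r)=(N,1)$, and otherwise let $(u,r)=(-N/(N^2-1),0)$. The weights have variance at most $4/3$, the improvement is $1/N$, and $V(\pi)=1/N+1/N^2$.

With probability at least $1/(2N)$, the rare record appears exactly once. The IPS estimate of $V(\pi)$ then exceeds $1$, and the SNIPS estimate exceeds $1/2$. On the same sample $\beta^*=1-1/N$, and both $\hat R$ and $\hat V$ are exactly right. The record that damages IPS also tells the likelihood how much to smooth.

## 4 Concentration and Optimality

### 4.1 Finite Sample Tails

The proofs for this section are in appendices A and B.

**Theorem 1.** *On any nonadaptive log, for every $\lambda\in(0,1/4]$,*
$$\mathbb E\,e^{\lambda N\hat R}\le 11\,\mathbb E\,e^{\lambda N\hat R^{\rm IPS}_1},\qquad \mathbb E\,e^{-\lambda N\hat R}\le 11\,\mathbb E\,e^{-\lambda N\hat R^{\rm IPS}_0}.$$

To state this as a tail bound, put $Z_n^+=u_n(r_n-1)$ and $Z_n^-=-u_nr_n$. Both are at most one, so the following quantities are always finite:
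$$\Lambda^\pm(\lambda)=\frac1N\sum_n\log\mathbb E\,e^{\lambda(Z_n^\pm-\mathbb EZ_n^\pm)},\qquad D^\pm(s)=\min_{0<\lambda\le1/4}\frac{s+\Lambda^\pm(\lambda)}{\lambda}.$$
We call $D=\max(D^+,D^-)$ the *Chernoff radius*.

**Corollary 1.** *On any nonadaptive log, for every $t>0$ and $s=t/N$,*
$$\Pr\big(\hat R-R>D^+(s)\big)\le11e^{-t},\qquad \Pr\big(R-\hat R>D^-(s)\big)\le11e^{-t},$$
$$\Pr\big(|\hat V-V(\pi)|>D(s)+\sqrt{2s}\big)\le26e^{-t}.$$
*Let $v^\pm=\frac1N\sum_n\mathrm{Var}(Z_n^\pm)$, and let $\omega_p=\frac1N\sum_n\mathbb E|u_n|^p$ for $p\in(1,2]$. Then $v^\pm\le\omega_2$, and*
$$D^\pm(s)\le\sqrt{2v^\pm s}+4s,\qquad D(s)\le2\omega_p^{1/p}s^{1-1/p}+4s. \tag{1}$$

The estimator is given none of $t$, $p$, $\omega_p$ or $v^\pm$. Bernstein's inequality for IPS has a term of order $w_{\max}t/N$, which is vacuous when $N$ is comparable to $w_{\max}$. For EL that term is $4t/N$. This is consistent with the experiments in [8], where EL helps most in that regime.

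### 4.2 Adaptive and Corrupted Logs

Production systems retrain their logging policies, and they sometimes record wrong propensities. The next result, proved in appendix C, allows both.

**Theorem 2.** *Let each $h_n$ depend arbitrarily on the earlier rounds. Before $\hat R$ is computed, let an adversary who sees the whole log replace at most $k$ pairs $(w_n,r_n)$ by arbitrary pairs in the allowed range. Suppose the constants $\lambda\in(0,1/4]$ and $B>0$ satisfy, for the original log,*
$$\frac1N\sum_n\mathbb E_n\min\{\lambda u_n^2/2,\ 2|u_n|\}\le B\quad\text{a.s.}$$
*Then for every $t>0$ and $s=(t+3k)/N$, with probability at least $1-28e^{-t}$,*
$$|\hat R-R|\le\frac{B}{1-\lambda}+\frac s\lambda .$$
*In particular, if $\frac1N\sum_n\mathbb E_n[u_n^2]\le\omega$ a.s., then $|\hat R-R|\le\sqrt{2\omega s}+4s$ with the same probability.*

The estimator is not given $k$ either. For $k=0$, integrating the tail gives
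$$\mathbb E|\hat R-R|\le3\sqrt{\omega/N}+18/N. \tag{2}$$
This strengthens the bias bound of [8] to a bound on the absolute error, and removes $w_{\max}$ from it.

### 4.3 Instance Optimality

We now take i.i.d. pairs from a law $P$ on $[0,\infty)\times[0,1]$ with $\mathbb E_P[w]=1$. We write $R(P)=\mathbb E_P[ur]$, and $D_P$ for the Chernoff radius. Every such law arises from a contextual bandit with two actions, because every mean-one law is a mixture of mean-one laws on at most two points.

An *estimator* is a sequence of functions $T_N$ of the $N$ pairs. It may not depend on the confidence level, except in section 4.4. Call it *reasonable* if there is a constant $K$ such that, for all $N$ and all laws $Q$,
$$Q^N\Big(|T_N-R(Q)|\le K\sqrt{\mathbb E_Q[w^2]/N}\Big)\ge1/K. \tag{3}$$
This asks only for the accuracy that Chebyshev's inequality gives IPS. Some such condition is needed for a local statement, since a constant estimator is perfect at one law.

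**Theorem 3.** *Let $P$ be any law under which $w$ is not constant. There is $s_0>0$, depending only on $P$, with the following property. Let $T_N$ be reasonable, and let $t=t_N\to\infty$ with $s=t/N\le s_0$. Then there are laws $P_N$ within total variation distance $1/t$ of $P$ such that $D_{P_N}(s)\le(1+o(1))D_P(s)$ and*
$$P_N^N\Big(|T_N-R(P_N)|\ge(1-o(1))D_P(s)\Big)\ge e^{-(1+o(1))t}.$$
*If $\mathrm{Var}_P(w)<\infty$, then also $\mathrm{Var}_{P_N}(w)\to\mathrm{Var}_P(w)$.*

*Consequently, for $c<1$ and $C<\infty$, no estimator, reasonable or not, satisfies $P^N(|T_N-R(P)|>cD_P(t/N))\le Ce^{-t}$ for all $P$, $N$ and $t$.*

The proof is in appendix D. By Corollary 1, EL with the uninformative range attains this lower bound on the same laws $P_N$. The match covers infinite-variance weights and extends to failure probabilities that are exponentially small in $N$.

The obstruction is the following. Suppose $\hat R^{\rm IPS}_1$ is too large because the ordinary weights fell short of their mean, and a few huge weights with reward one make up the shortfall. The sample now looks typical of another environment, and a reasonable estimator must report that environment's improvement. At high confidence, the few huge weights cost almost nothing in the exponent. When the variance is finite, they need only be of order $\sqrt N$.

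### 4.4 The Price of Not Tuning

Let $\Psi(z)=e^{-z}-1+z$. For a mean-one law $\nu$ of the weights, define
$$\bar D_\nu(s)=\min_{0<\lambda\le1/4}\frac{s+\mathbb E_\nu\Psi(\lambda u)}{\lambda}.$$
Appendix B shows that $D_P\le\bar D_\nu$ for every $P$ with weight law $\nu$. So EL attains the radius $\bar D_\nu$ whatever the rewards are.

**Theorem 4.** *Let $\nu$ not be a point mass, and let $t=t_N\to\infty$ with $s=t/N\to0$. Let $T_N$ be any estimator, now allowed to depend on $\nu$ and $t$. There are laws $P_N$ with weight law $\nu$ such that*
$$P_N^N\big(|T_N-R(P_N)|\ge\tfrac12\bar D_\nu(s)\big)\ge e^{-(1+o(1))t}.$$

The proof is in appendix E. Suppose now that $\nu$ has variance $\omega<\infty$. Then $\mathbb E\Psi(\lambda u)\sim\lambda^2\omega/2$, so $\bar D_\nu(s)\sim\sqrt{2\omega s}$. The same holds for $D_P(s)$ when $r\equiv0$.

In this case tuning attains the factor $1/2$. Catoni's function $\chi(z)=\mathrm{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\pm\chi(z)}\le1\pm z+z^2/2$ [3]. With $\gamma=\sqrt{2s/\omega}$, Markov's inequality shows that
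$$\frac1{2\gamma N}\sum_n\chi\big(\gamma u_n(2r_n-1)\big)$$
is within $\frac12\sqrt{2\omega s}$ of $R$ with probability at least $1-2e^{-t}$. The best worst-case constant in front of $\sqrt{2\omega t/N}$ is therefore $1/2$ with tuning and $1$ without it.

## 5 Conclusions

The constraint $\mathbb E[w]=1$ does more than reduce variance. Enforced through the likelihood, it selects an amount of smoothing that serves every confidence level, with the best leading constant available to a tuning-free method.

Our lower bounds concern estimators that see only weights and rewards, so they do not cover reward predictors. For the value $V(\pi)$, the upper and lower bounds match up to an additive $O(\sqrt{t/N})$ that does not depend on the weights (appendix D). That term is negligible when the weights have infinite variance and $t/N\to0$. For finite variance we have not determined the exact constant for the value.

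## A Derivation of a Pathwise Bound

The difficulty is that $\beta^*$ depends on the whole sample. We split its range into cells and, on each cell, bound $e^{\lambda N\hat R}$ by a fixed product over records. The bounds on the expectations of these products decay geometrically from cell to cell, so the number of cells does not matter.

Contexts play no further role. In appendices A–C we fix $\lambda\in(0,1/4]$ and write
$$x=\lambda(1-r)u,\qquad b_*=4\lambda/7 .$$
Note that $u(1-e^{-x})\ge0$.

**Lemma 1.** *For $u\ge-1$, $r\in[0,1]$ and $0\le b\le\beta\le b_*$,*
$$\exp\Big(\frac{\frac74bu-x}{1+\beta u}\Big)\le e^{-x}+\tfrac74bu+\big(\tfrac32\beta-2b\big)\,u\,(1-e^{-x}).$$

*Proof.* The left side is convex in $b$ and the right side is affine, so it suffices to check $b=0$ and $b=\beta$. With $y=\beta u$, these two cases read
$$e^{-x/(1+y)}\le e^{-x}+\tfrac32y(1-e^{-x}), \tag{4}$$
$$\exp\Big(\frac{7y/4-x}{1+y}\Big)\le e^{-x}+\tfrac74y-\tfrac12y(1-e^{-x}). \tag{5}$$

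*Case $u\ge0$.* Here $x,y\ge0$. Convexity gives
$$e^{-x/(1+y)}\le\frac{e^{-x}+y}{1+y}\le e^{-x}+y(1-e^{-x}), \tag{6}$$
which implies (4). Next, use $(2+y)\log(1+y)\ge2y$ and then the weighted AM–GM inequality:
$$\exp\Big(\frac{2y-x}{1+y}\Big)\le\big((1+y)^2e^{-x}\big)^{\frac1{1+y}}(1+y)^{\frac y{1+y}}\le(1+y)e^{-x}+y. \tag{7}$$
The right side equals $e^{-x}+2y-y(1-e^{-x})$. Average (6) and (7) with weights $1/8$ and $7/8$. By convexity of the exponential, the left side of (5) is at most $e^{-x}+\frac74y-\frac34y(1-e^{-x})$. This implies (5).

*Case $u<0$.* Put $X=-x\in[0,1/4]$ and $Y=-y\in[0,1/7]$. Since $e^X-1\ge Xe^{X/2}$,
$$e^{X/(1-Y)}-e^X\le\frac{XY}{1-Y}e^{X/(1-Y)}\le\tfrac76e^{2X/3}\,Y(e^X-1).$$
As $\frac76e^{1/6}<\frac32$, this proves (4).

Inequality (5) becomes
$$\exp\Big(\frac{X-7Y/4}{1-Y}\Big)\le(1-Y/2)e^X-\tfrac54Y. \tag{8}$$
At $X=0$ it says $-p/(1-Y)\le\log(1-p)$, where $p=7Y/4$. We have $\log(1-p)\ge-p-\frac{p^2}{2(1-p)}$. It therefore suffices that $\frac p{2(1-p)}\le\frac Y{1-Y}$, which holds because $Y\le1/7$.

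For $X\le1/4$, the derivative in $X$ of the left side of (8) is
$$\frac{e^X}{1-Y}\exp\Big(-\frac{(7/4-X)Y}{1-Y}\Big)\le\frac{e^X}{1-Y}(1-Y)^{3/2}\le(1-Y/2)e^X,$$
where we used $e^{-Y/(1-Y)}\le1-Y$. The last expression is the derivative of the right side, so (8) follows. ∎

Fix a mesh $d>0$ and let $J=\lceil b_*/d\rceil$. Define
$$(a_j,c_j)=\Big(\tfrac74jd,\ \tfrac12(3-j)d\Big)\quad(0\le j<J),\qquad (a_J,c_J)=(\lambda,0),$$
$$G_j(u,r)=e^{-x}+a_ju+c_j\,u(1-e^{-x}).$$

**Lemma 2.** *Each $G_j$ is positive. For every dataset there are an index $j\le J$ and numbers $\psi_n\le7/4$ such that*
$$\lambda N\hat R\le\sum_n\psi_n\qquad\text{and}\qquad e^{\psi_n}\le G_j(u_n,r_n)\ \text{ for all }n.$$

*Proof.* For $j<J$, positivity follows from Lemma 1 with $b=\beta=jd$. For $j=J$, the bound $e^{-x}\ge1-x$ gives $G_J\ge1+\lambda ru>0$.

We use three facts. First,
$$N\hat R=\sum_n\frac{u_nr_n}{1+\beta^*u_n}-\rho\,l'(\beta^*).$$
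Second, optimality gives $l'(\beta^*)\le0$ if $\beta^*<1$, and $l'(\beta^*)\ge0$ if $\beta^*>0$. Third, $u/(1+\beta u)$ is nonincreasing in $\beta$ while its denominator is positive.

If $\beta^*\le0$, raising $\rho$ to $1$ and then replacing $\beta^*$ by $0$ can only increase $\hat R$. Take $j=0$ and $\psi_n=-x_n$.

If $0<\beta^*\le b_*$, choose $j<J$ with $jd\le\beta^*\le(j+1)d$, and take
$$\psi_n=\frac{a_ju_n-x_n}{1+\beta^*u_n}.$$
Since $l'(\beta^*)=0$, these sum to $\lambda N\hat R$. Lemma 1 with $b=jd$ gives $e^{\psi_n}\le G_j$, because $\frac32\beta^*-2jd\le c_j$.

If $\beta^*>b_*$, lowering $\rho$ to $0$ and then replacing $\beta^*$ by $b_*$ can only increase $\hat R$. Take $j=J$ and $\psi_n=r_n\lambda u_n/(1+b_*u_n)$. Lemma 1 with $r=1$ and $b=\beta=b_*$ gives $e^{\lambda u/(1+b_*u)}\le1+\lambda u$. By convexity in $r_n$, we get $e^{\psi_n}\le1+\lambda r_nu_n\le G_J$.

In all three cases, $\psi_n\le7/4$ when $u_n\ge0$, and $\psi_n\le\lambda/(1-b_*)<1$ when $u_n<0$. ∎

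## B Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put
$$M_n=\mathbb Ee^{-x_n},\qquad \kappa_n=\mathbb E[u_n(1-e^{-x_n})],\qquad \kappa=\sum_n\kappa_n/M_n\in[0,\infty).$$
Then $\prod_nM_n=\mathbb Ee^{\lambda N\hat R_1^{\rm IPS}}$. Since $\mathbb Eu_n=0$,
$$0<\mathbb EG_j(u_n,r_n)=M_n+c_j\kappa_n\le M_ne^{c_j\kappa_n/M_n}.$$
Lemma 2 and independence give
$$\mathbb Ee^{\lambda N\hat R}\le\sum_{j\le J}\prod_n\mathbb EG_j(u_n,r_n)\le\Big(1+\sum_{j<J}e^{(3-j)d\kappa/2}\Big)\prod_nM_n .$$
If $\kappa>0$, choose $d$ so that $e^{d\kappa/2}=4/3$. The bracket is then at most $1+4(4/3)^3<11$. If $\kappa=0$, choose $d=b_*$, and the bracket equals $2$.

The reflection $(r,\rho)\mapsto(1-r,1-\rho)$ sends $\hat R$ to $-\hat R$ and $\hat R_1^{\rm IPS}$ to $-\hat R_0^{\rm IPS}$. This gives the second inequality. ∎

From here on we use some elementary properties of $\Psi$. It is convex and nonnegative with $\Psi(0)=0$. Hence $\Psi(\sigma z)\le\Psi(z)$ for $\sigma\in[0,1]$, and $\Psi(z)\le z(1-e^{-z})$. Also
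$$\Psi(z)\le\min(z^2,|z|)\ \ (z\ge-\tfrac12),\qquad \Psi(z)\ge z^2/3\ \ (z\le1),\qquad \Psi(z)\ge z/3\ \ (z\ge1). \tag{9}$$

*Proof of Corollary 1.* The bounds on $\hat R$ are Markov's inequality at the minimizing $\lambda$.

For (1), note that $Z_n^\pm\le1$ and $\mathbb EZ_n^+=-\mathbb EZ_n^-$. So $W=\lambda(Z_n^\pm-\mathbb EZ_n^\pm)\le2\lambda$, and
$$e^W-1-W\le\frac{W^2}{2(1-2\lambda/3)}\le\frac{W^2}{2(1-\lambda)}.$$
Hence $\Lambda^\pm(\lambda)\le\lambda^2v^\pm/(2(1-\lambda))$. For any $v\ge0$, the choice $1/\lambda=4+\sqrt{v/(2s)}$ gives
$$\frac s\lambda+\frac{\lambda v}{2(1-\lambda)}\le\sqrt{2vs}+4s. \tag{10}$$
This proves the first half of (1), and $v^\pm\le\omega_2$ because $|Z_n^\pm|\le|u_n|$. Next, $\log M\le M-1$ gives
$$\Lambda^\pm(\lambda)\le\frac1N\sum_n\mathbb E\Psi(-\lambda Z_n^\pm)\le\frac1N\sum_n\mathbb E\Psi(\lambda u_n)\le\lambda^p\omega_p .$$
The first two inequalities show that $D_P\le\bar D_\nu$. Taking $1/\lambda=4+(\omega_p/s)^{1/p}$ proves the second half of (1).

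For the value, let $\bar r$ be the average reward. Since $w/(1+\beta u)=1+(1-\beta)u/(1+\beta u)$,
$$\hat V=\bar r+\hat R-\beta^*\hat R.$$
Put $q_n=1/(N(1+\beta^*u_n))$ for $n\ge1$. Put $q_0=1-\sum_{n\ge1}q_n=\beta^*l'(\beta^*)/N\ge0$ and $r_0=\rho$. Then $\beta^*\hat R=\bar r-\sum_{n\ge0}q_nr_n$. The KL divergence from the uniform law on $\{1,\dots,N\}$ to $q$ is $l(\beta^*)/N$. Pinsker's inequality therefore gives $|\beta^*\hat R|\le\sqrt{l(\beta^*)/(2N)}$.

Theorem 3.3 of [13] shows that independent nonnegative variables $E_n$ with means at most one satisfy
$$\Pr\Big(\sup_{\gamma\in[0,1]}\prod_n(1-\gamma+\gamma E_n)\ge e^t\Big)\le e^{-t}.$$
Applying it to $E_n=1+\beta_+u_n$ and to $E_n=1+\beta_-u_n$ gives $\Pr(l(\beta^*)\ge t)\le2e^{-t}$. Hoeffding's inequality [6] gives $\Pr(|\bar r-\mathbb E\bar r|>\sqrt{s/2})\le2e^{-t}$. A union bound completes the proof. ∎

## C Proof of Theorem 2

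Write $z=\lambda u$ and
$$\Gamma=\frac{\min\{z^2/2,\ 2|z|\}}{1-\lambda}.$$
We claim that
$$\Psi(x)\le\Gamma,\qquad \Psi(x)\le z(1-e^{-x})\le2\Gamma .$$
The middle inequality holds because $\Psi(x)\le x(1-e^{-x})$ and $x=(1-r)z$. For $u\ge0$, the other two follow from $\Psi(x)\le\min(x^2/2,x)$ and $1-e^{-x}\le\min(x,1)$. For $u<0$, they follow from $\Psi(x)\le x^2e^\lambda/2$, $e^{|x|}-1\le|x|e^\lambda$ and $e^\lambda\le1/(1-\lambda)$.

Set $\theta_j=1+2c_j/\lambda$ if $c_j\ge0$, and $\theta_j=1+c_j/\lambda$ otherwise. Since $c_j\ge-b_*/2$, we have $\theta_j\ge5/7$. The claim gives
$$G_j\le H_j:=1-x+a_ju+\theta_j\Gamma .$$
Because $0\le a_j\le\lambda$, we have $|a_ju-x|\le|z|$, and so
$$H_j\ge1-|z|+\tfrac57\min\{z^2/2,\ 2|z|\}\ge\tfrac3{10}.$$

Apply Lemma 2 to the altered log, and let $(u_n,r_n)$ denote the original records. An unaltered record has $\psi_n\le\log H_j(u_n,r_n)$. An altered record has $\psi_n\le7/4\le3+\log H_j(u_n,r_n)$. Hence
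$$e^{\lambda N\hat R-3k}\le\sum_{j\le J}\prod_nH_j(u_n,r_n).$$

Let $R_n=\mathbb E_n[u_nr_n]$. Then
$$\mathbb E_nH_j(u_n,r_n)=1+\lambda R_n+\theta_j\mathbb E_n\Gamma_n\le\exp(\lambda R_n+\theta_j\mathbb E_n\Gamma_n).$$
So the running products of $H_j(u_n,r_n)\exp(-\lambda R_n-\theta_j\mathbb E_n\Gamma_n)$ form a nonnegative supermartingale. We have $\sum_nR_n=NR$ and $\sum_n\mathbb E_n\Gamma_n\le S:=N\lambda B/(1-\lambda)$. Choosing $d$ so that $e^{dS/(2\lambda)}=5/4$ gives
$$\mathbb E\,e^{\lambda N(\hat R-R)-3k-S}\le\sum_{j\le J}e^{(\theta_j-1)S}\le\big(\tfrac54\big)^6+\big(\tfrac54\big)^4+\big(\tfrac54\big)^2+\sum_{i\ge0}\big(\tfrac45\big)^i+1<14 .$$
Markov's inequality and reflection prove the first claim of the theorem. For the second, take $B=\lambda\omega/2$ and use (10); the case $\omega=0$ is trivial.

Finally, a nonnegative variable with tail at most $28e^{-t}$ has mean at most $1+\log28$. The error bound is concave and increasing in $t$, so Jensen's inequality gives (2). ∎

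## D Proof of Theorem 3

**Lemma 3.** *Let $t\to\infty$ and $s=t/N$. Suppose laws $P',Q$ and a function $\ell$, all depending on $N$, satisfy $P'\ge e^{-\ell}Q$ as measures, $\mathbb E_Q\ell\le(1+o(1))s$ and $\mathbb E_Q\ell^2=O(s)$. If $Q^N(\mathcal A)$ is bounded away from zero, then $(P')^N(\mathcal A)\ge e^{-(1+o(1))t}$.*

*Proof.* By Chebyshev's inequality, $\sum_n\ell_n\le N\mathbb E_Q\ell+t^{3/4}$ with $Q^N$-probability $1-O(t^{-1/2})$. Integrate $e^{-\sum_n\ell_n}$ over the intersection of this event with $\mathcal A$. ∎

Below, $\mathbb E$, $R$ and $\Lambda^\pm$ refer to $P$, and $D=D_P(s)\ge4s$. We assume $t\ge1$. Implicit constants may depend on $P$ and $K$.

**Step 1: tilting.** Since $Z^++Z^-=-u$, at least one of $Z^\pm$ is not constant. For such a sign, $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ increases continuously and strictly from zero. Let $s_0$ be the least of its values at $\lambda=1/4$ over these signs.

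A constant sign has radius $4s$, so $D$ is attained by a nonconstant sign. Reflecting the rewards and negating $T_N$ preserves (3), so we may assume this sign is $+$. Write $Z=Z^+$ and $\Lambda=\Lambda^+$. As $s\le s_0$, the minimizing $\lambda$ satisfies
$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)=s,\qquad \Lambda'(\lambda)=D.$$
Put $\ell=\lambda(Z-R)-\Lambda(\lambda)\le1/2$ and $\tilde P=e^\ell P$. Then
$$\tilde P\le2P,\qquad \tilde{\mathbb E}Z=R+D,\qquad \tilde{\mathbb E}\ell=s\le\tfrac12,\qquad \tilde{\mathbb E}\ell^2\le3\tilde{\mathbb E}\Psi(\ell)=3s .$$

**Step 2: the radius controls the weights.** The minimizers $\lambda^\pm$ for the two signs satisfy $\lambda^\pm\ge s/D$ and $\Lambda^\pm(\lambda^\pm)\le\lambda^\pm D$. By convexity, $\Lambda^\pm(s/D)\le s$. With $L=2D/s$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{-u/L}\le e^s$. Thus $\mathbb E\Psi(u/L)\le2s$, and (9) yields
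$$\mathbb E[u^2;u\le L]\le24D^2/s,\qquad \mathbb E[u;u>L]\le12D. \tag{11}$$
Since $\mathbb E[u^2;u<0]>0$, it follows that $s=O(D^2)$. Put $U=L\sqrt t$ and $q_0=s/\sqrt t$. By (11),
$$P(u>U)\le6q_0,\qquad \mathbb E[u^2;u\le U]\le24D^2/s+12DU\le48D^2/q_0 .$$

Let $m=-\tilde{\mathbb E}[u;u\le U]$. We have $\tilde{\mathbb E}u\le0$, because $u(e^{\lambda Z}-1)\le0$ pointwise. Jensen's inequality gives $\tilde{\mathbb E}[-u/L-\ell]\le\log\mathbb Ee^{-u/L}\le s$, so $-\tilde{\mathbb E}u\le4D$. Together with $\tilde{\mathbb E}[u;u>U]\le24D$, this shows
$$0\le m\le28D .$$

**Step 3: an environment that the estimator must get right.** Let $\delta_*$ be the point mass at $u=u_*$, $r=1$, and define
$$Q=(1-q_0)\,\tilde P|_{\{u\le U\}}+q\,\delta_*,\qquad q=1-(1-q_0)\tilde P(u\le U),\qquad u_*=\frac{(1-q_0)m}{q}.$$
We keep the added point distinct from all others by giving it a label that the estimator does not see. Then $Q$ is a probability law with $\mathbb E_Qu=0$, and $q_0\le q\le13q_0$.

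Since $Z$ vanishes at the added point, $R(Q)=\mathbb E_QZ=(1-q_0)\tilde{\mathbb E}[Z;u\le U]$. On $\{u>U\}$ we have $-u\le Z\le0$. So $\tilde{\mathbb E}[Z;u\le U]$ lies in $[R+D,R+25D]$, and it also lies in $[-1,1]$. As $q_0=o(D)$,
$$(1-o(1))D\le R(Q)-R\le26D .$$
Moreover,
$$\frac{\mathbb E_Q[w^2]}N\le\frac{1+96D^2/q_0+m^2/q_0}{N}=O\Big(\frac{D^2}{\sqrt t}\Big). \tag{12}$$
By (3), there is $\varepsilon_N\to0$ such that the event $\mathcal A=\{T_N\ge R+(1-\varepsilon_N)D\}$ has $Q^N(\mathcal A)\ge1/K$.

**Step 4: a small perturbation of $P$ can imitate $Q$.** Let $\eta=1/t$ and $P_N=(1-\eta)P+\eta Q$. Then $\mathbb E_{P_N}u=0$ and $R(P_N)=R+O(\eta D)$.

Let $\ell^*$ equal $\log t$ at the added point and $(1-\eta)\ell$ elsewhere. We claim that $P_N\ge e^{-\ell^*}Q$. At the added point this is immediate. Elsewhere $P\ge e^{-\ell}Q$, and $(1-\eta)e^{-\ell}+\eta\ge e^{-(1-\eta)\ell}$ by convexity.

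By Step 1, Cauchy–Schwarz and $\tilde P(u>U)\le12q_0$,
$$\mathbb E_Q\ell^*\le s+\sqrt{3s\cdot12q_0}+13q_0\log t=(1+o(1))s,$$
$$\mathbb E_Q(\ell^*)^2\le3s+13q_0\log^2t=O(s).$$
Lemma 3 gives $P_N^N(\mathcal A)\ge e^{-(1+o(1))t}$. On $\mathcal A$ we have $T_N-R(P_N)\ge(1-o(1))D$, as required.

**Step 5: the perturbation does not inflate the radius.** For either sign, put $W=\lambda^\pm(Z^\pm-\mathbb EZ^\pm)\le1/2$ and $\Lambda_0=\Lambda^\pm(\lambda^\pm)\in[0,1/2]$. Using $\log(1+a)\le a$,
$$\Lambda^\pm_{P_N}(\lambda^\pm)=\log\big((1-\eta)e^{\Lambda_0}+\eta\,\mathbb E_Qe^W\big)-\eta\,\mathbb E_QW\le\Lambda_0+\eta\,\mathbb E_Q\Psi(-W).$$
From $Q\le2P+q\delta_*$, (9) and $\Lambda_0\le\lambda^\pm D$, we get
$$\mathbb E_Q\Psi(-W)\le2(e^{\Lambda_0}-1)+\lambda^\pm q(u_*+1)=O(\lambda^\pm D).$$
Hence $D_{P_N}(s)\le(1+O(\eta))D$.

If $\mathrm{Var}_P(w)<\infty$, then $D^2=O(s)$ by (1). So (12) gives $\eta\,\mathbb E_Q[w^2]=O(t^{-1/2})$, and the variances converge. In this case $u_*\le28D/q_0=O(\sqrt N)$.

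**Step 6: the consequence.** Suppose an estimator satisfied the bound with $c<1$. Using it at a fixed large $t$, together with (1), shows that the estimator is reasonable. Now choose $\gamma>1$ with $c\gamma<1$, and apply the bound to $P_N$ at level $\gamma t$. Since $D_{P_N}(\gamma s)\le\gamma D_{P_N}(s)$, we obtain $e^{-(1+o(1))t}\le Ce^{-\gamma t}$. This is a contradiction. ∎

**The value.** Suppose $T_N$ satisfies (3) with the value $\mathbb E_Q[wr]$ in place of $R(Q)$. Then $T_N-\bar r$ is reasonable for $R$, by Chebyshev's inequality. Also $|\bar r-\mathbb E\bar r|\le\sqrt s$ except with probability $2e^{-2t}$. So the lower bound of Theorem 3 holds for the value with radius $(1-o(1))D-\sqrt s$, while Corollary 1 gives $D+\sqrt{2s}$. If $\mathrm{Var}(w)=\infty$ and $s\to0$, then $L\to\infty$, and (11) forces $\sqrt s=o(D)$.

## E Proof of Theorem 4

Let $\lambda$ attain $\bar D_\nu(s)$, and put $z=\lambda u$ and $g=1-e^{-z}$. Then $g\in(-1,1)$, because $z\ge-1/4$. The function $\lambda\mapsto\mathbb E_\nu[1-(1+z)e^{-z}]$ increases continuously and strictly from zero. So for small $s$ the minimum is at a stationary point, $\lambda\to0$, and
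$$\mathbb E_\nu[1-(1+z)e^{-z}]=s,\qquad \mathbb E_\nu[ug]=\bar D_\nu(s).$$

Under $P_\pm$, draw $w\sim\nu$ and then a binary reward with mean $(1\pm g)/2$. Then $R(P_\pm)=\pm\bar D_\nu(s)/2$.

Let $A=\mathbb E_\nu\sqrt{1-g^2}$. For $z\ge0$,
$$1-g^2=e^{-2z}(2e^z-1)\ge(1+z)^2e^{-2z}.$$
For $-\lambda\le z<0$, both $1-\sqrt{1-g^2}$ and $1-(1+z)e^{-z}$ equal $(1+O(\lambda))z^2/2$. Therefore $1-A\le(1+o(1))s$.

Under an auxiliary law $Q$, draw $w$ with density $\sqrt{1-g^2}/A$ relative to $\nu$, and let the reward be a fair coin. Writing $g=\tanh y$,
$$\log\frac{dQ}{dP_\pm}=-\log A\mp(2r-1)y .$$
Its mean under $Q$ is $-\log A\le(1+o(1))s$. Since $y^2\le2(\cosh y-1)$, its variance is
$$\frac1A\,\mathbb E_\nu\Big[\frac{y^2}{\cosh y}\Big]\le\frac{2(1-A)}A=O(s).$$

One of the events $\{T_N\le0\}$ and $\{T_N\ge0\}$ has $Q^N$-probability at least $1/2$. Take $P_N=P_+$ in the first case and $P_N=P_-$ in the second. On that event the error is at least $\bar D_\nu(s)/2$, and Lemma 3 completes the proof. ∎
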